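# A GLOBALLY CONVEX DIFFERENTIABLE EXACT PENALTY FUNCTION FOR SMOOTH CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A penalty function is given in closed form for every convex program that has four times continuously differentiable data and a Karush-Kuhn-Tucker (KKT) point. It has twice as many variables as the Lagrangian and uses only values and gradients of the data at two points. For sufficiently large finite values of two parameters, it is twice continuously differentiable and convex on the whole space, its minimum is the optimal value of the program, and each of its stationary points yields a KKT point. Neither strong convexity nor a constraint qualification is assumed. Under a second order condition, which holds for strongly convex objectives and for all convex quadratically constrained quadratic programs, a change of sign gives a globally concave dual penalty function. This extends a theorem of Han and Mangasarian, whose function requires a strongly convex objective and need not be concave. The parameter thresholds obtained here are not explicit.

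AMS (MOS) Subject Classifications: 90C25, 90C30, 90C20

Key Words: Convex programming, exact penalty functions, duality, convexification

## 1. Introduction

Exact penalty functions of the classical type preserve the convexity of a program but are, apart from trivial cases, nondifferentiable [1]. The differentiable ones [4,7] contain gradients of the data, and convexity is usually lost. For the problem

$$\underset{x\in R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with $g:R^n\to R^m$ and Lagrangian $L(x,u):=f(x)+u^Tg(x)$, Han and Mangasarian [11] penalized the equality constraint of the Wolfe dual and obtained

$$\theta(x,u,\gamma):=L(x,u)-\frac{\gamma}{2}\|\nabla_xL(x,u)\|^2. \tag{2}$$

Their global theorem [11, Theorem 4] assumes twice continuously differentiable convex data, $\nabla^2f\succeq\nu I$ with $\nu>0$, and $\gamma>1/\nu$. It concludes that every stationary point of the problem of maximizing $\theta$ over $u\ge0$ gives the solution of (1). They prove global concavity only for positive definite quadratic programs with linear constraints. Both restrictions are real. For $f(x)=x^4$ without constraints, $\theta=x^4-8\gamma x^6$ is maximized away from the solution for every $\gamma>0$. In Section 3 we give a strongly convex problem for which no $\gamma$ makes $\theta$ concave.

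Later work addresses parts of this difficulty. There are merit functions whose stationary points solve monotone complementarity problems [8] or, under further assumptions, KKT systems [5], but they are not convex in general. Hu, Toh, Wang and Xiao [13] give an explicit reformulation that preserves the stationary points of minimax problems strongly concave in one block of variables. Fercoq [6] treats merely convex-concave problems with bilinear coupling through a gap function that is weakly convex. As for convexity itself, Otemissov and Abdikarimova [16] give a smooth convex merit function for linear programs. Srivastava and Cortés [18] show that Fletcher's function can be nonconvex for every parameter value even with linear equality constraints, and give sufficient conditions for its convexity in that case. The Moreau envelope is always smooth and convex, but evaluating it means solving another convex program. We know of no earlier closed-form exact penalty function that is both smooth and convex for general nonlinear convex programs.

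We construct such a function, assuming only that the data are convex and four times continuously differentiable and that a KKT point exists (Theorem 1). Under a second order condition much weaker than strong convexity, the construction also gives a concave function whose maximum is the optimal value, as in [11]. If the data are only twice continuously differentiable, exactness persists under a nondegeneracy condition implied by the hypotheses of [11] (Theorem 2). The cost is a second copy of the variables and a loss of the explicit threshold $1/\nu$.

The main idea can be seen for a convex function of one variable. We have

$$\left(f+\tfrac{\gamma}{2}f'^2\right)''=f''+\gamma f''^2+\gamma f'f''',$$

and only the last term can be negative. Since $f''\ge0$, Glaeser's inequality [10] gives $|f'''|\le C\sqrt{f''}$ locally. The right side is therefore at least $-\frac14C^2\gamma^2f'^2$. A deficit proportional to $f'^2$ can be made up by replacing the constant $\gamma$ with a sufficiently curved convex weight. Such a weight works only near its center, which must lie close to a solution. The second copy of the variables locates this center.

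Several ingredients have antecedents. Kurdyka, Spodzieja and Kuta [14,15] convexify strictly positive functions by convex and exponential weights, whereas the functions treated here vanish on the set of interest. The auxiliary function (5) is a regularized primal-dual penalty in the spirit of Gill and Robinson [9], and it selects a vertex multiplier by the perturbation device of Charnes [3].

Section 2 constructs the function, proves its properties and gives a gradient algorithm. Section 3 specializes to quadratic data and shows that no smooth penalty of the customary form is convex for all such problems.

We use the following notation. The norm is Euclidean, $t_+:=\max\{t,0\}$, and $\nabla g$ is the $m\times n$ Jacobian, with $m\ge1$. For an index set $S$, $u_S$ and $g_S$ are the corresponding subvectors. A KKT point is a pair $(x,u)$ with $\nabla_xL(x,u)=0$, $g(x)\le0$, $u\ge0$ and $u^Tg(x)=0$. Once a direction is fixed, primes denote derivatives along it. The letter $C$ denotes positive constants that depend only on $f$ and $g$, and "$\gamma$ large" means that $\gamma$ exceeds such a constant.

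## 2. The General Convex Programming Problem

Throughout, $f$ and $g$ are convex and at least twice continuously differentiable on $R^n$, and (1) has a KKT point. Its optimal value is $f^*$. The variables are $z=(x,u)$ and $w=(y,v)$, both ranging over all of $R^{n+m}$. The parameters are $\gamma,\alpha\ge1$.

Let $\beta(t)=1$ for $t\le2$, let $\beta(t)=0$ for $t\ge3$, and let $\beta(2+s)=1-10s^3+15s^4-6s^5$ for $0\le s\le1$. This function is nonincreasing and of class $C^2$, and its slope is at most 2 in absolute value. For $i=1,\ldots,m$ put

$$\hat u_i:=(1-\beta(\gamma u_i))u_i,\qquad \varphi_i:=(1-\beta(\gamma u_i))g_i(x)+\beta(\gamma u_i)u_i, \tag{3}$$

and define a Lagrangian and a residual by

$$\ell(z):=L(x,\hat u),\qquad F(z):=(\nabla_xL(x,\hat u),\ \varphi). \tag{4}$$

The center of the weight will be the minimizer of

$$P(w):=\alpha f(y)+\tfrac12\|w\|^2+\tfrac14\sum_{i=1}^m(\alpha g_i(y)-v_i-\gamma^i)_+^4, \tag{5}$$

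where $\gamma^i$ is the $i$th power of $\gamma$. Because the minimum value of $P$ is unknown, we pass to a function with the same minimizer and with minimum zero. With $c:=\alpha^9$, let

$$r:=\|\nabla P(w)\|,\quad \rho:=\int_0^r\beta(t)\,dt,\quad V:=c^4+c^3P(w)+c^2\rho,\quad W(w):=\rho^2e^{2V}, \tag{6}$$

$$T(z,w):=\gamma^4\left(\|z-w\|^2+W(w)\right),\qquad G(x):=\sum_{i=1}^m g_i(x)_+^3. \tag{7}$$

For $\sigma=\pm1$ the penalty function is

$$\Phi_\sigma(z,w):=\beta(T)\left[\sigma\ell(z)+\gamma(15+T)\|F(z)\|^2\right]+\gamma(T-1)_+^3+G(x). \tag{8}$$

It uses the values and gradients of $f$ and $g$ at $x$ and $y$, and involves no subproblem or matrix inversion. The dual penalty function is $\Theta:=-\Phi_{-1}$. Where $T\le1$ and $x$ is feasible,

$$\Theta=\theta(x,\hat u,2\gamma(15+T))-\gamma(15+T)\|\varphi\|^2,$$

so $\Theta$ is a modification of (2) with a variable penalty parameter.

The KKT points of (1) form a product $X\times\Lambda$, where $X$ is the solution set and $\Lambda\subset R^m_+$ is a polyhedron [17, Section 28]. We single out one of them, $\bar z=(\bar x,\bar u)$. Let $\bar x$ be the point of least norm in $X$. Let $\bar u$ be obtained by minimizing $u_m$ over $\Lambda$, then $u_{m-1}$ over the minimizers, and so on. Put

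$$S:=\{i\mid\bar u_i>0\},\qquad Z:=\{i\mid\bar u_i=0\},$$

$$N:=\{\xi\in R^n\mid\nabla_{xx}L(\bar x,\bar u)\xi=0,\ \nabla g_S(\bar x)\xi=0\}.$$

For the dual sign $\sigma=-1$ only, we shall need the condition

$$L(\bar x+\xi,\bar u)=f^*\quad\text{for all sufficiently small }\xi\in N. \tag{9}$$

It holds if $N=\{0\}$, and in particular if $f$ is strongly convex.

Since $\nabla^2P\succeq I$, the function $P$ has a unique minimizer $\bar w=\bar w(\gamma,\alpha)$, and $r\ge\|w-\bar w\|$. We first locate $\bar w$.

**Lemma 1** (Location of the center)

The rows of $\nabla g_S(\bar x)$ are linearly independent. For each large $\gamma$, $\bar w(\gamma,\alpha)\to\bar z$ as $\alpha\to\infty$.

**Proof**

By the choice of $\bar u$, the last nonzero component of every nonzero feasible direction of $\Lambda$ at $\bar u$ is positive. If $d\ne0$ were supported in $S$ with $\nabla g(\bar x)^Td=0$, both $d$ and $-d$ would be feasible directions. This proves the first claim.

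Write $\bar w=(y,v)$. The equation $\nabla P(\bar w)=0$ gives

$$\alpha\nabla_xL(y,v)=-y,\qquad v_i=(\alpha g_i(y)-v_i-\gamma^i)_+^3.$$

Thus $v\ge0$. With $\pi_i(v):=\gamma^i+v_i+v_i^{1/3}$ we have $\alpha g(y)\le\pi(v)$ and $\alpha v^Tg(y)=v^T\pi(v)$. Let

$$D:=L(y,\bar u)-L(\bar x,v)=[L(y,\bar u)-f^*]+[-v^Tg(\bar x)].$$

Both brackets are nonnegative. By convexity of $L(\cdot,v)$,

$$\alpha D\le\alpha\nabla_xL(y,v)^T(y-\bar x)-\alpha g(y)^T(v-\bar u)\le-y^T(y-\bar x)-\pi(v)^T(v-\bar u).$$

Since $(\pi(v)-\pi(\bar u))^T(v-\bar u)\ge\|v-\bar u\|^2$, it follows that

$$\|\bar w-\bar z\|^2+\alpha D\le-\bar x^T(y-\bar x)-\pi(\bar u)^T(v-\bar u). \tag{10}$$

The cone of feasible directions of $\Lambda$ at $\bar u$ is finitely generated. Each nonzero generator $d$ has a positive last nonzero component, so $\pi(\bar u)^Td>0$ for $\gamma$ large. Together with the choice of $\bar x$, this gives

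$$\bar x^T(x-\bar x)\ge0\quad(x\in X),\qquad \pi(\bar u)^T(u-\bar u)\ge0\quad(u\in\Lambda). \tag{11}$$

Fix such a $\gamma$ and let $\alpha\to\infty$. By (10), $\bar w$ stays bounded. The relations obtained from $\nabla P(\bar w)=0$ show that each accumulation point is a KKT point. By (10) and (11), each accumulation point equals $\bar z$. □

By Lemma 1, for each large $\gamma$ there is a finite $\bar\alpha(\gamma)$ such that all $\alpha\ge\bar\alpha(\gamma)$ satisfy

$$\alpha\ge\gamma^m,\qquad\|\bar w-\bar z\|\le\tfrac12\gamma^{-2}. \tag{12}$$

In Lemma 2 and Theorems 1 and 2 we use only that $\gamma$ is large and that (12) holds.

We record some consequences. We have $|P(\bar w)|\le C\alpha^4$, so $V\ge2$ everywhere. Also $T(\bar z,\bar w)\le\frac14$. If $T\le3$, then $\rho^2\le W<4$, so $\rho=r\ge\|w-\bar w\|$ and $\|z-\bar w\|^2\le2(\|z-w\|^2+W)\le6\gamma^{-4}$. Hence

$$T(z,w)\le3\quad\Longrightarrow\quad\|z-\bar z\|\le3\gamma^{-2}. \tag{13}$$

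At such points $\gamma u_i>3$ for $i\in S$ and $\gamma u_i<2$ for $i\in Z$. Near them, up to the order of components,

$$\ell(z)=f(x)+u_S^Tg_S(x),\qquad F(z)=\left(\nabla f(x)+\nabla g_S(x)^Tu_S,\ g_S(x),\ u_Z\right). \tag{14}$$

These expressions do not depend on the parameters. They satisfy $F(\bar z)=0$, $\ell(\bar z)=f^*$ and $\|\nabla\ell\|\le\|F\|$. Let $H:=\nabla^2f(x)+\sum_{i\in S}u_i\nabla^2g_i(x)$ and $A:=\nabla g_S(x)$. Along a direction $h=(\xi,\eta)$,

$$F'=(H\xi+A^T\eta_S,\ A\xi,\ \eta_Z),\qquad\ell''=\xi^TH\xi+2\eta_S^TA\xi. \tag{15}$$

If $F'=0$ at $\bar z$, then $\xi^TH\xi=0$, so $H\xi=0$, and then $\eta_S=0$ by Lemma 1. The kernel of $\nabla F(\bar z)$ is therefore $E:=N\times\{0\}$.

Near $\bar w$ we have $W=e^{2c^4+2c^3P}\omega(\nabla P)$, where $\omega(p):=\|p\|^2e^{2c^2\|p\|}$ is of class $C^2$. Consequently $W$ and $\Phi_\sigma$ are everywhere of class $C^1$, and of class $C^2$ if the data are of class $C^3$. Finally, $T\to\infty$ as $\|(z,w)\|\to\infty$, so $\Phi_\sigma$ has bounded level sets.

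We show next that the passage from $P$ to $W$ preserves convexity.

**Lemma 2** (Convexity of the weight)

Let $f$ and $g$ be three times continuously differentiable. Then at every point and along every direction $k$,

$$W''\ge2\|k\|^2,\qquad W'^2\le2WW''. \tag{16}$$

**Proof**

Let $M\ge1$ bound the norms of the second and third derivatives of $P$ on the ball $\|w-\bar w\|\le3$. By (5) and (12) we may take $M\le C\alpha^4$. Hence $c\ge100M^2$ for $\gamma$ large.

By continuity it suffices to treat $w\ne\bar w$ and $\|k\|=1$. Put $U:=\rho e^V$. Then $W=U^2$, $W''=2U'^2+2UU''$, and

$$e^{-V}U'=\rho'+\rho V',\qquad e^{-V}U''=\rho''+2\rho'V'+\rho V'^2+\rho V''.$$

We prove that $U''\ge0$ and $W''\ge\frac12e^{2V}$, which together imply (16).

If $r\le3$, then $w$ lies in the ball above, and

$$|r'|\le\|\nabla^2P\,k\|\le M,\qquad\|\nabla^2P\,k\|\ge1,\qquad r''\ge\frac{\|\nabla^2P\,k\|^2-r'^2}{r}-M.$$

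If $r>3$, then $\rho$ is locally constant. So in all cases $|\rho'|\le M$, $\rho''\ge-3M^2$, and $V''\ge c^3-3M^2c^2\ge c^3/2$.

Case I: $r\ge1/(4c)$. Here $\rho\ge1/(4c)$ and $2\rho'V'+\rho V'^2\ge-\rho'^2/\rho\ge-4cM^2$. Thus

$$e^{-V}U''\ge\frac{c^2}{8}-4cM^2-3M^2\ge\frac{c^2}{16},$$

and $W''\ge2UU''\ge ce^{2V}/32\ge e^{2V}$.

In the remaining cases $r<1/(4c)$, so $\rho=r$ and $V'=c^2q$ with $q:=r'+cP'$. Note that $|q-r'|\le cr<\frac14$.

Case II: $r<1/(4c)$ and $|r'|\ge\frac12$. Then $r'q\ge\frac18$, so $e^{-V}U''\ge c^2/4-M>0$. Moreover $|U'|=e^V|r'+rc^2q|\ge\frac12e^V$. Hence $W''\ge\frac12e^{2V}$.

Case III: $r<1/(4c)$ and $|r'|<\frac12$. Since $qV'\ge0$,

$$2r'V'+rV'^2\ge2(r'-q)V'+rV'^2\ge-\frac{(r'-q)^2}{r}\ge-\frac1{16r}.$$

Therefore $e^{-V}U''\ge\frac3{4r}-M-\frac1{16r}\ge\frac1{2r}$, and $W''\ge e^{2V}$. □

The next lemma measures how far the Lagrangian and the squared residual are from being convex.

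**Lemma 3** (Curvature estimates)

Let $f$ and $g$ be four times continuously differentiable, and let $\ell$ and $F$ be the functions (14). Let $\sigma=1$, or let $\sigma=-1$ and (9) hold. There is a ball $B$ about $\bar z$, independent of the parameters, such that on $B$ and along every $h=(\xi,\eta)$, with $a:=(\xi^TH\xi)^{1/2}$,

$$\|F''\|\le Ca\|h\|, \tag{17}$$

$$\sigma\ell''\ge\tfrac12a^2-C\left(\|F'\|^2+\|F\|^2\|h\|^2\right). \tag{18}$$

**Proof**

Choose a closed ball $B$ on which $u_S>0$ and $A$ has linearly independent rows. On $B$ we have $\xi^T\nabla^2g_i(x)\xi\le Ca^2$ for $i\in S$. A positive semidefinite matrix $Q$ satisfies $\|Q\xi\|^2\le\|Q\|\,\xi^TQ\xi$. Hence $\|H\xi\|\le Ca$ and $\|\nabla^2g_i(x)\xi\|\le Ca$ for $i\in S$. Now

$$F''=\Big(\nabla_x(\xi^TH\xi)+2\sum_{i\in S}\eta_i\nabla^2g_i(x)\xi,\ \ (\xi^T\nabla^2g_i(x)\xi)_{i\in S},\ \ 0\Big),$$

so only $\nabla_x(\xi^TH\xi)$ remains to be bounded. We use Glaeser's argument. Let $\xi\ne0$, let $p$ be a unit vector, and put $q(t):=\xi^TH(x+tp,u)\xi\ge0$. Both $q(0)=a^2$ and $\max_{|t|\le1}|q''(t)|$ are at most $b:=C\|\xi\|^2$. Therefore

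$$0\le a^2+tq'(0)+\tfrac12bt^2\qquad(|t|\le1).$$

If $a>0$, the choices $t=\pm a/\sqrt b$ give $|q'(0)|\le\frac32a\sqrt b$. If $a=0$, then $q'(0)=0$. This proves (17).

By (15), $\|\eta_S\|\le C\|A^T\eta_S\|\le C(\|F'\|+a)$ and $\|A\xi\|\le\|F'\|$. Hence

$$|2\eta_S^TA\xi|\le\tfrac12a^2+C\|F'\|^2.$$

This proves (18) for $\sigma=1$. For $\sigma=-1$ it suffices to show in addition that

$$a\le C(\|F'\|+\|F\|\|h\|). \tag{19}$$

By (9), the points of $\bar x+N$ near $\bar x$ minimize $L(\cdot,\bar u)$, so $\nabla_xL(\cdot,\bar u)$ vanishes there. On the same set each $g_i$ with $i\in S$ is concave as well as convex, because $\bar u_ig_i=f^*-f-\sum_{j\ne i}\bar u_jg_j$. It is thus affine there, and so it is zero by the definition of $N$. Consequently $F$ vanishes on $\bar z+E$ near $\bar z$. Shrink $B$ so that it lies in the interior of a neighborhood where this holds.

For $z\in B$ let $z^0$ be its projection on $\bar z+E$, and let $d:=\|z-z^0\|$. The matrix $\nabla F(\bar z)$ is injective on $E^\perp$. After shrinking $B$ again, we therefore have

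$$d\le C\|F(z)\|,\qquad\|h^1\|\le C\|\nabla F(z)h^1\|\quad(h^1\in E^\perp).$$

Write $h=h^0+h^1$ with $h^0=(\xi^0,0)\in E$ and $h^1\in E^\perp$. Since $\nabla F(z^0)h^0=0$, we have $\|\nabla F(z)h^0\|\le Cd\|h\|$, and so

$$\|h^1\|\le C(\|F'\|+d\|h\|).$$

The function $(\xi^0)^TH(\cdot)\xi^0$ is nonnegative near $B$, is of class $C^2$, and vanishes at $z^0$. Its gradient vanishes there too, so its value at $z$ is at most $Cd^2\|h\|^2$. The triangle inequality for the seminorm defined by $H$ now gives $a\le C(d\|h\|+\|h^1\|)$, and (19) follows. □

We can now prove the principal result.

**Theorem 1** (Global convexity and exactness)

Let $f$ and $g$ be convex and four times continuously differentiable on $R^n$, and let (1) have a KKT point. Let $\sigma=1$, or let $\sigma=-1$ and (9) hold. There is a finite $\bar\gamma$ such that for all $\gamma\ge\bar\gamma$ and all $\alpha\ge\bar\alpha(\gamma)$:

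(a) $\Phi_\sigma$ is twice continuously differentiable and convex on $R^{2(n+m)}$, and has bounded level sets.

(b) $\min\Phi_\sigma=\sigma f^*$, and the minimum is attained at $(\bar z,\bar w)$.

(c) If $(x,u,w)$ is a stationary point of $\Phi_\sigma$, then $(x,u)$ is a KKT point and $x$ is a global solution of (1).

In particular, under (9) the function $\Theta$ is globally concave and $\max\Theta=f^*$.

**Proof**

Smoothness and boundedness of the level sets were noted above. Fix a direction $(h,k)$ in the variables $(z,w)$. The function $\|z-w\|^2$ satisfies the second inequality of (16), and by the Cauchy-Schwarz inequality that property passes to sums of nonnegative convex functions. Also $2\|h-k\|^2+2\|k\|^2\ge\|h\|^2$. Lemma 2 thus gives

$$T''\ge\gamma^4\|h\|^2,\qquad T'^2\le2TT''. \tag{20}$$

In particular $T$ and $(T-1)_+^3$ are convex, as is $G$. We check that $\Phi_\sigma''\ge0$ in three regions.

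Case I: $T\le2$. By (13), Lemma 3 applies for $\gamma$ large. For $\gamma/2\le t\le\gamma$ put

$$\psi_t:=\sigma\ell+t(15+T)\|F\|^2.$$

We have

$$\left((15+T)\|F\|^2\right)''=T''\|F\|^2+4T'F^TF'+2(15+T)\left(\|F'\|^2+F^TF''\right),$$

and (20) gives

$$|4T'F^TF'|\le\tfrac12T''\|F\|^2+16T\|F'\|^2.$$

Since $30-14T\ge2$, it follows from (17) and (20) that

$$\left((15+T)\|F\|^2\right)''\ge\tfrac12\gamma^4\|F\|^2\|h\|^2+2\|F'\|^2-Ca\|F\|\|h\|.$$

Multiply by $t$, add (18), and use $Cta\|F\|\|h\|\le\frac12a^2+\frac12C^2\gamma^2\|F\|^2\|h\|^2$. For $\gamma$ large we obtain

$$\psi_t''\ge(\gamma-C)\|F'\|^2+\left(\tfrac14\gamma^5-C\gamma^2\right)\|F\|^2\|h\|^2\ge0.$$

In this region $\Phi_\sigma=\psi_\gamma+\gamma(T-1)_+^3+G$, so $\Phi_\sigma''\ge0$.

Case II: $2\le T\le3$. The first term of (8) is $\chi(z,T)$, where

$$\chi(z,s):=\beta(s)\left[\sigma\ell(z)+\gamma(15+s)\|F(z)\|^2\right].$$

By (13) and (14), $\|F\|\le C\gamma^{-2}$. Hence the partial derivatives $\chi_s$, $\chi_{ss}$ and $\nabla_z\chi_s$ are bounded by $C$, and $\nabla_{zz}\chi$ is bounded by $C\gamma$. By (20), the second derivative of $\chi(z,T)$ is then at least $-C(T'^2+T'')$. On the other hand,

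$$\left(\gamma(T-1)^3\right)''=6\gamma(T-1)T'^2+3\gamma(T-1)^2T''\ge3\gamma(T'^2+T'').$$

So $\Phi_\sigma''\ge0$ for $\gamma$ large.

Case III: $T>3$. Here $\Phi_\sigma=\gamma(T-1)_+^3+G$, which is convex. This proves (a).

At $(\bar z,\bar w)$ we have $T\le\frac14$, and $F$, $\nabla\ell$, $G$ and $\nabla G$ all vanish. This point is therefore stationary for $\Phi_\sigma$, with value $\sigma f^*$. This proves (b).

The same point is stationary for $\psi_{\gamma/2}$, which is convex on the convex set $\{T\le2\}$. Hence $\psi_{\gamma/2}\ge\sigma f^*$ there, that is,

$$\Phi_\sigma-\sigma f^*\ge\tfrac{15}{2}\gamma\|F\|^2+G+\gamma(T-1)_+^3\qquad\text{when }T\le2. \tag{21}$$

The right side is at least $\gamma$ when $T=2$. By convexity, $\Phi_\sigma-\sigma f^*\ge\gamma$ whenever $T\ge2$. A stationary point is a minimizer, so it has $T<2$, and (21) gives $F=0$ and $G=0$. By (13) and (14), it satisfies $u_S>0$, $u_Z=0$, $g_S(x)=0$, $g(x)\le0$ and $\nabla_xL(x,u)=0$. This proves (c). □

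**Remark 1**

Theorem 1 does not assert that every solution of (1) arises from a minimizer. Also, condition (9) cannot be omitted when $\sigma=-1$. For $f(x)=x^4$ and $g(x)=-1$ we have $\Phi_{-1}(x,0,\bar w)=-x^4+O(x^6)$ near $x=0$, which is not convex. The function $\Phi_1$ is convex and exact for this problem.

Theorem 1 asks for two more derivatives than [11]. When $N=\{0\}$ they are not needed for exactness. The next result covers every problem of [11, Theorem 4] that has a KKT point. For the others that theorem is vacuous.

**Theorem 2** (Exactness for twice differentiable data)

Let $f$ and $g$ be convex and twice continuously differentiable, let (1) have a KKT point, and let $N=\{0\}$. For $\sigma=\pm1$, $\gamma$ large and $\alpha\ge\bar\alpha(\gamma)$, the function $\Phi_\sigma$ is continuously differentiable and $\min\Phi_\sigma=\sigma f^*$. Every stationary point $(z,w)$ is a global minimizer and has $z=\bar z$.

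**Proof**

Since $E=\{0\}$, the matrix $\nabla F(\bar z)$ is nonsingular. So $\|z-\bar z\|\le C\|F(z)\|$ when $T\le3$. For $w\ne\bar w$,

$$\nabla W=2\rho e^{2V}\left[c^3\rho I+(1+c^2\rho)\frac{\beta(r)}{r}\nabla^2P\right]\nabla P.$$

Treating $r\le2$ and $r>2$ separately, we get $\|\nabla W\|\ge2\rho e^{2V}(c^3\rho r+\beta(r))\ge2e^{2V}r$.

Let $(z,w)$ be stationary, and let $\lambda$ be the partial derivative of (8) with respect to $T$. If $T\le2$, then $\lambda=\gamma\|F\|^2+3\gamma(T-1)_+^2$. If $T\ge2$, then $\lambda\ge3\gamma-C>0$. Thus $\lambda\ge0$, and we claim that $\lambda=0$.

Suppose $\lambda>0$. Stationarity in $w$ gives $\nabla W=2(z-w)$. Put $\delta:=\|z-w\|$. Then $e^{2V}r\le\delta$. Since $e^{2V}\ge10$, we have $\|w-\bar w\|\le\delta/10$ and $W\le\delta^2/10$. Differentiate along $(h,0)$ with $h:=z-\bar z$, and put $s:=\gamma^2\delta$. By (12),

$$T\le1.1s^2,\qquad T'=2\gamma^4(z-w)^T(z-\bar z)\ge s(1.8s-1).$$

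Convexity gives $G'\ge G(x)-G(\bar x)\ge0$. When $T\le3$, we have $F'=F+o(\|h\|)$ and $|\ell'|\le C\|F\|^2$, so for $\gamma$ large

$$\sigma\ell'+2\gamma(15+T)F^TF'\ge2\gamma\|F\|^2.$$

Consequently, whatever the value of $T$,

$$0=\Phi_\sigma'\ge\lambda T'+2\gamma\beta(T)\|F\|^2.$$

If $T\ge1$, then $s>0.9$ and $T'>0$, a contradiction. If $T<1$, then $\lambda=\gamma\|F\|^2$ and $T'>-1$, again a contradiction.

So $\lambda=0$, which forces $T\le1$ and $F=0$. Hence $z=\bar z$ and $\Phi_\sigma(z,w)=\sigma f^*$. Since the level sets are bounded, the minimum is attained at a stationary point, and the theorem follows. □

In two important cases, one of which includes the setting of [11], a single parameter is enough.

**Theorem 3** (Reduction to one parameter)

Suppose that $\nabla_{xx}L(\bar x,\bar u)$ is positive definite, or that $f$ and $g$ are polynomials. Then Theorems 1 and 2, under their respective hypotheses, hold with $\alpha=e^\gamma$ for all large $\gamma$.

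**Proof**

It suffices to verify (12). Consider the positive definite case, with the notation of Lemma 1. Call a quantity negligible if it is $O(e^{-\varepsilon\gamma})$ for some $\varepsilon>0$.

The right side of (10) is at most $C\gamma^m\|\bar w-\bar z\|$. Hence $\|\bar w-\bar z\|\le C\gamma^m$, and $D$ is negligible. Convexity and positive definiteness give

$$L(y,\bar u)-f^*\ge C^{-1}\min\{\|y-\bar x\|^2,1\}.$$

So $y-\bar x$ and $v^Tg(\bar x)$ are negligible, and so is $\nabla_xL(\bar x,v)=-y/\alpha+O(\gamma^m\|y-\bar x\|)$. Hoffman's error bound for linear systems [12] gives

$$\operatorname{dist}(v,\Lambda)\le C\left(\|\nabla_xL(\bar x,v)\|+|v^Tg(\bar x)|\right)\qquad(v\ge0).$$

By (10) and (11), $\|\bar w-\bar z\|^2\le C\|y-\bar x\|+C\gamma^m\operatorname{dist}(v,\Lambda)$. This is negligible, and (12) follows.

For polynomial data, the set of pairs $(\gamma,\alpha)$ satisfying (12) is semialgebraic by the Tarski-Seidenberg theorem. The infimum of the valid thresholds $\bar\alpha(\gamma)$ is then a semialgebraic function of $\gamma$, finite for large $\gamma$ by Lemma 1. A semialgebraic function on a half-line is eventually bounded by a power of its argument [2, Section 2.6]. So this infimum is eventually less than $e^\gamma$. □

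Theorem 1 makes methods of unconstrained smooth convex minimization applicable to (1). We record the simplest.

**Algorithm 1** (Gradient method for (8))

Start from any $\zeta_0\in R^{2(n+m)}$. Set $\zeta_{j+1}=\zeta_j-t_j\nabla\Phi_\sigma(\zeta_j)$, where $t_j$ is the largest of $1,\frac12,\frac14,\ldots$ for which

$$\Phi_\sigma(\zeta_{j+1})\le\Phi_\sigma(\zeta_j)-\tfrac12t_j\|\nabla\Phi_\sigma(\zeta_j)\|^2.$$

**Theorem 4** (Convergence of the iterates)

Under the hypotheses and parameter conditions of Theorem 1, the whole sequence $\zeta_j=(z_j,w_j)$ converges, $\lim z_j$ is a KKT point of (1), and $\Phi_\sigma(\zeta_j)-\sigma f^*=O(1/j)$.

**Proof**

The argument is the standard one. The iterates and trial points stay in a ball, on which $\nabla^2\Phi_\sigma$ is bounded. Hence $\inf t_j>0$. For any minimizer $\zeta^*$, convexity and the stepsize rule give

$$\|\zeta_{j+1}-\zeta^*\|^2\le\|\zeta_j-\zeta^*\|^2-2t_j\left(\Phi_\sigma(\zeta_{j+1})-\sigma f^*\right).$$

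Summing, and using that the values are nonincreasing, gives the rate. Any accumulation point is then a minimizer. Taking it as $\zeta^*$ shows that the whole sequence converges, and Theorem 1(c) applies to the limit. □

## 3. The Quadratically Constrained Quadratic Programming Problem

For quadratic data the concave dual function is always available. The following result extends the concavity and exactness conclusions of [11, Theorem 6 and Corollary 1] to singular objectives and quadratic constraints. The penalty function is, however, no longer quadratic.

**Corollary 1** (Concave dual penalty for quadratic data)

Let $f$ and all $g_i$ be convex polynomials of degree at most two, and let (1) have a KKT point. For all large $\gamma$ and $\alpha=e^\gamma$, the function $\Theta$ is twice continuously differentiable and concave on $R^{2(n+m)}$. Its maximum is $f^*$, and each of its stationary points gives a KKT point of (1).

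**Proof**

We have $L(\bar x+\xi,\bar u)=f^*+\frac12\xi^T\nabla_{xx}L(\bar x,\bar u)\xi$, so (9) holds. Apply Theorems 1 and 3. □

One may ask whether convexity could be had more simply, by adding to $\pm L$ a smooth nonnegative term that vanishes at KKT points, as in (2). Three small problems rule this out. Consider (1) with $n=m=2$ and

$$f(x)=\tfrac12k_0x_1^2+\tfrac12x_2^2+x_2,\qquad g_1(x)=\tfrac12k_1x_1^2-x_2,\qquad g_2(x)=-x_2, \tag{22}$$

where $(k_0,k_1)$ is $(1,0)$, $(100,0)$ or $(2,100)$. Each problem has a strongly convex objective and a strictly feasible point. Its solution is $0$, with multipliers $(s,1-s)$ for $0\le s\le1$.

**Theorem 5** (Nonconvexity of penalties of the customary form)

Let $\sigma=\pm1$. Let $\Psi(x,u,t,b,J,p)$ be a nonnegative, twice continuously differentiable function of $x,b,p\in R^2$, $t\in R$, $J\in R^{2\times2}$ and $u>0$. Suppose that $\Psi=0$ whenever $b=p=0$. Then for at least one of the three problems (22), the function

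$$\sigma L(x,u)+\Psi\big(x,u,f(x),g(x),\nabla g(x),\nabla_xL(x,u)\big) \tag{23}$$

is not convex on $\{(x,u)\mid u>0\}$.

**Proof**

Restrict (23) to $x=(\tau,0)$ and $u=(s,1-s)$ with $0<s<1$, and put $k(s):=k_0+k_1s$. Then

$$L=\tfrac12k(s)\tau^2,\qquad\nabla_xL=(k(s)\tau,0),\qquad g=O(\tau^2).$$

At $\tau=0$ the argument of $\Psi$ is the same for all three problems, and it minimizes $\Psi$. The Hessian of $\Psi$ there is positive semidefinite, and its diagonal block in the variables $(x,u,t,J)$ is zero. The corresponding rows therefore vanish. Let $\Gamma(s)\ge0$ be the entry $\partial^2\Psi/\partial p_1^2$. Then (23) equals

$$\tfrac12q(s)\tau^2+o(\tau^2),\qquad q(s):=\Gamma(s)k(s)^2+\sigma k(s).$$

Suppose that (23) is convex for all three problems. Replace $\tau$ by $\varepsilon\tau$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This shows that $q(s)\tau^2$ is convex in $(\tau,s)$ on $R\times(0,1)$. In particular $q\ge0$. Convexity between $(0,s_0)$ and $(1,s_1)$ gives

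$$\lambda\,q((1-\lambda)s_0+\lambda s_1)\le q(s_1)\qquad(0<\lambda<1).$$

First take $s_1=0.5$, keep the intermediate point at $0.01$, and let $s_0\to0$. Next take $s_0=0.99$, $s_1=0.01$ and $\lambda=\frac12$. We obtain

$$q(0.01)\le50\,q(0.5),\qquad q(0.5)\le2\,q(0.01). \tag{24}$$

For $(k_0,k_1)=(1,0)$, the inequality $q\ge0$ shows that $\Gamma\ge1$ if $\sigma=-1$. For $(100,0)$, the first inequality of (24) gives $\Gamma(0.01)\le50\,\Gamma(0.5)+\frac12$. For $(2,100)$, the second gives

$$2704\,\Gamma(0.5)+52\sigma\le18\,\Gamma(0.01)+6\sigma\le900\,\Gamma(0.5)+9+6\sigma.$$

Thus $1804\,\Gamma(0.5)+46\sigma\le9$, which is false for both signs. □

**Remark 2**

For $-\theta$ we have $\sigma=-1$ and $\Gamma\equiv\gamma$. On the third problem, $q(0.01)\ge0$ requires $\gamma\ge\frac13$, while (24) requires $2686\gamma\le46$. So $\theta$ is not concave there for any $\gamma$. The function (8) avoids the obstruction by keeping only multipliers near one vertex of $\Lambda$. Theorem 5 concerns the form (23) only, and does not show that every possible construction needs auxiliary variables.

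The results of this paper are structural. Because of the exponential in (6), the function (8) is very badly scaled, the constant in Theorem 4 may be enormous, and we make no claim of computational efficiency. We do not know whether a well scaled function with the same properties exists, or whether Theorem 1 remains true with fewer than four derivatives.
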